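# How Small Can a Strong Formulation Be? The Positive Influence Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted positive influence dominating set (PIDS) problem has two well-known compact linear programming relaxations. On a graph with $n$ nodes, edge set $E$, and maximum degree $\Delta$, the aggregated relaxation has $O(n)$ inequalities and integrality gap at most $\Delta+1$. The extended formulation of Raghavan and Zhang has $O(|E|)$ inequalities and logarithmic gap. We show that, in the worst case, no formulation combines these advantages. We construct graphs with majority thresholds, $n=\Theta(\Delta^2)$, and average degree up to order $\sqrt\Delta$. On these graphs, every weight-independent relaxation with at most $R$ inequalities has gap $\Omega(n\Delta/(R\log^5\Delta))$, provided that $n\le R\le c|E|/\log^{11}\Delta$ for an absolute constant $c>0$. Auxiliary variables, equations, and coefficients are unrestricted. In particular, for any fixed $\gamma>0$, there are graphs on which saving a polylogarithmic factor in the size of the extended formulation raises the gap from $O(\log\Delta)$ to more than $\Delta^{1-\gamma}$.

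**Keywords:** influence maximization • dominating set • extended formulation • integrality gap • lower bound

## 1. Introduction

A campaign on a social network often has time for only one round of influence. Each person must then be targeted directly or have enough targeted friends. The PIDS problem models this situation. Its input is a graph $G=(V,E)$ with weights $b_i\ge0$ and thresholds $1\le g_i\le\deg(i)$. A set $T\subseteq V$ is a PIDS if each node $i\notin T$ has at least $g_i$ neighbors in $T$, and the goal is a PIDS of minimum weight. The most studied case has majority thresholds, $g_i=\lceil\deg(i)/2\rceil$.

Raghavan and Zhang (2022) showed that the natural formulation, with one covering constraint per node, is weak. They strengthened it with variables on the edges and proved that the result is exact on trees. This strength is expensive. On their three largest networks, the root relaxation of the extended formulation could not be solved within an hour, and they relied on separating its exponentially many projected inequalities.

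It is therefore natural to look for a compact formulation that is much smaller than the edge set and keeps some of the strength. We prove that, on an explicit family of graphs, almost none of the strength can be kept.

### 1.1. Related Literature

Wang et al. (2009) named the problem, and Dinh et al. (2014) proved logarithmic hardness of approximation. The projected inequalities of Raghavan and Zhang (2022) are the knapsack-cover inequalities (Carr et al. 2000) of the individual node constraints. Such inequalities give a logarithmic integrality gap (Kolliopoulos and Young 2005). Bazzi et al. (2017) study small extended formulations for them.

Size lower bounds rest on the factorization theorem of Yannakakis (1991), which Braun et al. (2015) extended to approximations. Most approximation lower bounds concern gaps that no polynomial-size formulation achieves (Chan et al. 2016, Kothari et al. 2017, Bazzi et al. 2019). Our question concerns gaps that a compact formulation already achieves.

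Less is known in this range. Conforti et al. (2020) show that polynomial-size formulations of a single disjunction can need linearly many auxiliary variables. Pelleriti and Pokutta (2026) prove a near-cubic bound for the spanning tree polytope. The closest result is due to Aprile et al. (2017): exact formulations of the vertex cover polytope of a bipartite graph can need $\Omega(n\log n)$ inequalities. Vertex cover is the PIDS problem with $g_i=\deg(i)$, and the Raghavan–Zhang relaxation is exact for it on bipartite graphs. Their bound thus applies to reproducing that relaxation exactly. We know of no earlier superlinear bound for PIDS relaxations whose gap may be polynomially large.

### 1.2. Contributions and Organization

Theorem 1 gives a trade-off between size and gap. Table 1 shows its two endpoints, which are both tight up to polylogarithmic factors.

**Table 1.** Bounds on the graphs of Corollary 1, where $0<\gamma\le1/2$ is fixed and $|E|=\Theta(n^{1+\gamma/2})$

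| Requirement | Known upper bound | Lower bound proved here |
|---|---|---|
| Gap at most $\Delta^{1-\gamma}$ | Size $O(\lvert E\rvert)$, even with gap $O(\log\Delta)$ | Size $\Omega(\lvert E\rvert/\log^{11}\Delta)$ |
| Size $O(n)$ | Gap at most $\Delta+1$ | Gap $\Omega(\Delta/\log^5\Delta)$ |

Like Aprile et al. (2017), we use a finite plane. Like Chan et al. (2016), we show that a slack function, seen from a typical small set of coordinates, depends essentially on few of them. An approximation of this kind is too coarse to handle a polynomial gap. The additional ingredient is a regularity lemma for an entire linear space of slack functions (Lemma 2). Its proof adapts the contraction argument for subspaces of $L_1$ (Talagrand 1990, Cohen and Peng 2015) and uses a reweighting theorem of Cohen et al. (2015).

Section 2 reviews the formulations. Section 3 gives the graphs and states the result, Section 4 proves it, and Section 5 concludes. Two probabilistic lemmas are proved in the e-companion, which follows the references.

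## 2. Size and Strength of PIDS Formulations

Fix a graph and its thresholds. A *relaxation* is a system of linear equations and inequalities, in $x\in\mathbb R^V$ and any auxiliary variables, whose projection onto $x$ contains the incidence vector of every PIDS. It does not depend on $b$. Its *size* is its number of inequalities. Its *gap* is the least $\alpha\ge1$ such that, for every $b\ge0$, its optimal value is at least $1/\alpha$ times the integer optimum.

Let $N(i)$ be the set of neighbors of $i$, and write $x(S)=\sum_{j\in S}x_j$. We keep the labels of Raghavan and Zhang (2022). Both relaxations below include $0\le x\le1$.

$$\text{(LP1)}\qquad g_ix_i+x(N(i))\ge g_i\qquad\forall i\in V.$$

$$\text{(LP3)}\qquad g_ix_i+\sum_{j\in N(i)}y_{ji}\ge g_i,\qquad 0\le y_{ji}\le\min\{x_j,\,1-x_i\}\qquad\forall i\in V,\ j\in N(i).$$

LP3 is written after eliminating half of its arc variables. It implies

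$$(g_i-k)x_i+x(S)\ge g_i-k\qquad\text{for }0\le k<g_i,\ S\subseteq N(i),\ |N(i)\setminus S|=k.\tag{1}$$

The following bounds are standard.

**Proposition 1.** *LP1 has gap at most $\Delta+1$, and LP3 has gap $O(\log n)$.*

**Proof.** For LP1, select the nodes with $x_j\ge1/(\Delta+1)$. If an unselected node $i$ had only $k<g_i$ selected neighbors, the left side of its constraint would be less than $k+(g_i-k+\Delta)/(\Delta+1)\le g_i$.

For LP3, select each $j$ independently with probability $\min\{1,\lambda x_j\}$, where $\lambda$ is a large multiple of $\ln n$. Suppose that $i$ is not surely selected and that only $k<g_i$ of its neighbors are. By (1), the expected number of other selected neighbors is at least $\lambda(g_i-k)/2$. Chernoff's bound, a union bound, and Markov's inequality now give a PIDS of weight at most $2\lambda b^{\mathsf T}x$. □

## 3. A Family of Hard Instances

Let $q$ be a prime, let $1\le d\le\sqrt q$ be an integer, and set $h=\lceil2\sqrt q\,\rceil$. Choose $d$ slopes in the affine plane $\mathbb F_q^2$. The graph $G(q,d)$ has:

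- a node for each of the $q^2$ *points*;
- a node for each of the $dq$ *lines* with a chosen slope;
- an ordered *pool* of $q$ nodes for each chosen slope;
- an ordered list of $2h$ *private nodes* for each line.

Join each line to its points, to the pool of its slope, and to its private nodes.

Next, divide the non-line nodes into groups of size $q$, with at most one smaller group. Give each group $q$ new *anchors*. Join each non-line node, say of current degree $k\le q$, to $k$ anchors of its group, and delete unused anchors.

Use majority thresholds. A line has threshold $q+h$, and selecting all anchors satisfies every node that is not a line. The graph is bipartite, with
$$n=\Theta(q^2),\qquad |E|=\Theta(dq^2),\qquad\Delta=2q+2h.$$

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $R$ be an integer with $n\le R\le c|E|/\log^{11}\Delta$. Then every relaxation for $G(q,d)$ of size at most $R$ has gap at least*
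$$\frac{c\,n\Delta}{R\log^5\Delta}.$$

**Corollary 1.** *Fix $0<\gamma\le1/2$, let $q$ be a sufficiently large prime, and set $d=\lfloor q^\gamma\rfloor$. For $G(q,d)$, every relaxation with gap at most $\Delta^{1-\gamma}$ has size $\Omega(|E|/\log^{11}\Delta)$. Every relaxation of size $O(n)$ has gap $\Omega(\Delta/\log^5\Delta)$.*

**Proof.** For the first claim, take the largest admissible $R$. Theorem 1 then gives a gap of $\Omega(\Delta^{1-\gamma}\log^6\Delta)$, which exceeds $\Delta^{1-\gamma}$. For the second, take $R=\Theta(n)$. □

## 4. Lower Bound on the Integrality Gap

We prove six lemmas and then Theorem 1. Fix a relaxation of size at most $R$ and gap $\alpha$. For small $c$, the hypothesis on $R$ forces $q$ to be large and $R\le q^3$. We may assume $\alpha\le q$, since otherwise there is nothing to prove. Set $L=\lceil20\ln q\rceil$. Constants in $O(\cdot)$ are absolute.

**Lemma 1.** *There are functions $f_0,\dots,f_R$ on the set of all PIDSs, with values in $[q^{-10},2]$, that have the following property. For each line $i$ and each $S\subseteq N(i)$ with $|N(i)\setminus S|=g_i-1$, there are $a_r\ge0$ and $\varepsilon\in[1/(2\alpha),1]$ such that*
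$$x_i+x(S)-\varepsilon=\sum_r a_rf_r\qquad\text{on every PIDS}.\tag{2}$$

**Proof.** Fix one feasible extension of each PIDS to the auxiliary variables. Let $f_0=1$, and let $f_r$ be the slack of the $r$th inequality at this extension. Scale each $f_r$ to have maximum one, unless it is identically zero.

Every PIDS satisfies $x_i+x(S)\ge1$. Taking $b$ to be the incidence vector of $S\cup\{i\}$ shows that $x_i+x(S)\ge1/\alpha$ holds on the relaxation. Farkas' lemma gives (2) with $\varepsilon=1/\alpha$, and we may take $a_r\le|S|+1\le3q$. Finally, add $q^{-10}$ to every $f_r$. This lowers $\varepsilon$ by at most $3(R+1)q^{-9}\le1/(2\alpha)$. □

### 4.1. Random Solutions and Their Views

Let $\Gamma$ consist of the points and the chosen slopes. For a line $i$, let $\Lambda_i\subseteq\Gamma$ consist of its points and its slope. *Any two of the sets $\Lambda_i$ share exactly one element.*

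Given $\xi\in\{0,1\}^\Gamma$, the *view* $\omega_i$ of line $i$ is the restriction of $\xi$ to $\Lambda_i$. We write a view as $(Y,s)$, where $Y$ is the set of points of $i$ with bit one and $s$ is the bit of the slope.

A *density* is a number $p\in[1/4,1/2]$ for which $pq$ is an integer. Define a set $T(p,\xi)$ as follows.

1. Select all anchors and all points with bit one.
2. For each slope with bit one, select the first $(1-p)q$ nodes of its pool.
3. If a line has view $(Y,1)$ with $\big||Y|-pq\big|\le h$, select its first $h+pq-|Y|$ private nodes. Otherwise, select the line itself.

Each unselected line has exactly $q+h$ selected neighbors, so $T(p,\xi)$ is a PIDS.

Under the distribution $\mu_p$, all bits are independent, point bits have mean $p$, and slope bits have mean $1/2$. When working at density $p$, we regard $f_r$ as the function $\xi\mapsto f_r(T(p,\xi))$.

We need a general notion of a typical observation. Let $W$ be a linear space of random variables on a finite probability space, and write $w_\pm=\max\{\pm w,0\}$. An event $A$ of positive probability is *regular for $W$* if
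$$\big|\mathbb E[w_+\mid A]-\mathbb Ew_+\big|\le\tfrac1{10}\mathbb E|w|+e^{-L}\|w\|_\infty\qquad\forall w\in W.\tag{3}$$
A value of a random variable is regular if the event that it is taken is regular. If $f\in W$ has values in $[q^{-10},2]$, then (3) implies
$$\big|\mathbb E[f\mid A]-\mathbb Ef\big|\le\tfrac18\mathbb Ef.\tag{4}$$

**Lemma 2.** *Let $\omega_1,\dots,\omega_m$ be independent, with $m\le e^L$, and let $\dim W=k\ge1$. Then*
$$\sum_i\Pr[\text{the value of }\omega_i\text{ is irregular for }W]=O(kL).$$

**Proof.** See Section EC.1.1. □

Once a bit $\xi_j$ is fixed, the views of the lines with $j\in\Lambda_i$ are independent, so Lemma 2 applies to them. The next lemma treats all lines together.

**Lemma 3.** *Under $\mu_p$, let $\zeta_i\in\{0,1\}$ be a function of the view of line $i$. Set $Z=\sum_i\zeta_i$ and $P=\mathbb EZ$. Suppose that $\sum_{i:\,j\in\Lambda_i}\mathbb E\zeta_i=O(L)$ for every $j\in\Gamma$. Then*
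$$\|Z-P\|_L=O(L^5\sqrt P+L^{10}).$$

**Proof.** See Section EC.1.2. □

Call $j\in\Gamma$ *heavy* for $r$ at density $p$ if conditioning on some value of $\xi_j$ changes $\mathbb Ef_r$ by more than $\mathbb Ef_r/8$. Let $H_r(p)$ be the set of heavy coordinates. A view $\omega$ of line $i$ is *exceptional* for $r$ if either of the following holds:

- $|H_r(p)\cap\Lambda_i|\ge2$;
- $\mathbb E[f_r\mid\omega_i=\omega]$ is not within a factor two of $\mathbb E[f_r\mid\xi\text{ agrees with }\omega\text{ on }H_r(p)\cap\Lambda_i]$.

**Lemma 4.** *For every $r$ and $p$, we have $|H_r(p)|=O(L)$ and*
$$\sum_i\Pr[\omega_i\text{ is exceptional for }r]=O(L^{10}).$$

**Proof.** Write $f=f_r$ and $H=H_r(p)$. By (4), each heavy bit has a value that is irregular for $\operatorname{span}\{f\}$. That value has probability at least $1/4$. Lemma 2, applied to the individual bits, gives $|H|=O(L)$.

Applying Lemma 2 after conditioning on $\xi_j$ gives, for every $j\in\Gamma$,
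$$\sum_{i:\,j\in\Lambda_i}\Pr\left[\frac{\mathbb E[f\mid\omega_i]}{\mathbb E[f\mid\xi_j]}\notin\left[\tfrac78,\tfrac98\right]\right]=O(L).\tag{5}$$
At most $|H|^2$ lines have two or more heavy coordinates. By (5), the lines with exactly one contribute $O(L^2)$ to the sum in the lemma.

For a line with no heavy coordinate, let $\zeta_i$ indicate that $\mathbb E[f\mid\omega_i]>2\mathbb Ef$. Set $\zeta_i=0$ for all other lines. Because $(9/8)^2<2$, (5) verifies the hypothesis of Lemma 3. Hölder's inequality gives
$$\tfrac12P\,\mathbb Ef\le\big|\mathbb E[f(Z-P)]\big|\le(\mathbb Ef)^{1-1/L}2^{1/L}\|Z-P\|_L\le e\,\mathbb Ef\,\|Z-P\|_L.$$
Thus $P=O(L^5\sqrt P+L^{10})$, and so $P=O(L^{10})$. The same argument applies to the events $\mathbb E[f\mid\omega_i]<\mathbb Ef/2$, because $(7/8)^2>1/2$. □

### 4.2. Choosing a Density and Two Similar Views

Let $C_1$ be a large constant, to be fixed in Lemma 6, and set
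$$Q=\lceil C_1RL^4/q^2\rceil.$$
For small $c$ we have $Q\le q/8$. From now on, we use only the $Q$ densities
$$\big(\lceil q/4\rceil+l\lfloor q/(4Q)\rfloor\big)/q,\qquad l=0,\dots,Q-1.$$
Consecutive densities differ by at least $1/(8Q)$.

Let $F_r(p)=\mathbb E_{\mu_p}f_r$ and, for a point $j$, let $F_r(p,j)=\mathbb E_{\mu_p}[f_r\mid\xi_j=0]$. The pair $(r,j)$ is a *record* at $p$ if $j\in H_r(p)$ and $F_r(p,j)>10F_r(p',j)$ for every density $p'<p$.

**Lemma 5.** *Some density has $O(RL^3/Q)$ records.*

**Proof.** Fix $r$. Group the densities by the value of $\lfloor\log_2F_r(p)\rfloor$. There are $O(L)$ groups. Call the smallest density in each group its leader.

Suppose that $(r,j)$ is a record at $p$, and let $p^*$ be the leader of the group of $p$. If $j\notin H_r(p^*)$, then $p^*<p$ and
$$F_r(p^*,j)\ge\tfrac78F_r(p^*)\ge\tfrac7{16}F_r(p)\ge\tfrac7{32}F_r(p,j),$$
which contradicts the definition of a record. So $j$ is heavy at some leader, and Lemma 4 leaves $O(L^2)$ possibilities for $j$.

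For each such $j$, the value $F_r(p,j)$ grows tenfold from one record to the next, so there are $O(L)$ records. Now sum over $r$ and average over the densities. □

Fix such a density $p$. For a point $j$, define
$$J_j=\{r:j\in H_r(p)\},\qquad W_j=\operatorname{span}\big(\{1\}\cup\{f_r:r\in J_j\}\big).$$
Lemma 4 and $R\ge q^2$ give $\sum_j(|J_j|+1)=O(RL)$.

If $r\in J_j$ and $(r,j)$ is not a record, choose a density $p'(r,j)<p$ with
$$F_r(p,j)\le10F_r(p'(r,j),j).\tag{6}$$
A *$p'$-thinning* of a set keeps each element independently with probability $p'/p$.

Let $Y$ be a set of points on a line $i$. A point $j$ of $i$ is *bad* for $Y$ if at least one of the following holds.

- **(B1)** Some pair $(r,j)$ is a record at $p$.
- **(B2)** The view $(Y\cup\{j\},1)$ is irregular for $W_j$ under $\mu_p(\cdot\mid\xi_j=1)$.
- **(B3)** Condition (B1) fails, and the following holds for some $r\in J_j$, with $p'=p'(r,j)$. For a $p'$-thinning $Y''$ of $Y\setminus\{j\}$, with probability greater than $1/2$ the view $(Y'',0)$ is irregular for $\operatorname{span}\{f_r\}$ under $\mu_{p'}(\cdot\mid\xi_j=0)$.

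With the line understood, let $B(Y)$ be the set of bad points. Let $X(Y)$ be the set of indices $r$ for which $(Y,1)$ is exceptional at density $p$. Write $\bar f_r(Y)=\mathbb E_{\mu_p}[f_r\mid\omega_i=(Y,1)]$.

**Lemma 6.** *For suitable $C_1$ and sufficiently small $c$, some line $i$ contains point sets $Y$ and $Y'$ such that:*

1. *$|Y|=|Y'|$, $\big||Y|-pq\big|<h$, and $|Y'\setminus Y|>q/16$;*
2. *no point of $Y\triangle Y'$ is bad for $Y$ or for $Y'$;*
3. *$X(Y)=X(Y')$, and $\bar f_r(Y')\le2\bar f_r(Y)$ for all $r\in X(Y)$.*

**Proof.** On each line, let $Y$ contain every point independently with probability $p$. We bound the sum of $\mathbb E(|X(Y)|+|B(Y)|)$ over all lines. Conditioning on the slope bit at most doubles any probability.

- Exceptional indices contribute $O(RL^{10})$, by Lemma 4.
- Condition (B1) contributes $O(dRL^3/Q)$, because each point lies on $d$ lines.
- Condition (B2) contributes $\sum_jO(L\dim W_j)=O(RL^2)$, by Lemma 2.
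- In (B3), the set $Y''$ contains each point of the line other than $j$ independently with probability $p'$. By Lemma 2 and Markov's inequality, each pair $(r,j)$ contributes $O(L)$. The total is $O(RL^2)$.

Averaging over the $dq$ lines gives a line $i$ with
$$\mathbb E\big(|X(Y)|+|B(Y)|\big)=O\left(\frac{RL^{10}}{dq}+\frac{RL^3}{Qq}\right)=O\left(\Big(c+\frac1{C_1}\Big)\frac qL\right).$$

Define the *signature* of $Y$ to be
$$\Big(|Y|,\ B(Y),\ Y\cap B(Y),\ X(Y),\ \big(\lfloor\log_2\bar f_r(Y)\rfloor\big)_{r\in X(Y)}\Big).$$
It can be written with $O(L)(1+|X(Y)|+|B(Y)|)$ bits. Choose a constant $\eta>0$ so that, for large $q$, the sets with $|X(Y)|+|B(Y)|\le\eta q/L$ have at most $e^{q/100}$ signatures. Then choose $C_1$ and $c$ so that the expectation above is at most $\eta q/(4L)$.

By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have both $|X(Y)|+|B(Y)|\le\eta q/L$ and $\big||Y|-pq\big|<h$. Hence one class of such sets with a common signature has probability at least $e^{-q/100}/2$.

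Fix $Y$ in this class. A random set disagrees with $Y$ at each point with probability at least $1/4$. By Hoeffding's inequality, the sets within Hamming distance $q/8$ of $Y$ have total probability at most $e^{-q/32}$. The class therefore contains a set $Y'$ with $|Y\triangle Y'|>q/8$. Equality of the two signatures now gives all three statements. □

### 4.3. Completing the Proof

**Proof of Theorem 1.** Take $i$, $Y$, and $Y'$ from Lemma 6, and set $t=|Y'\setminus Y|$. Choose $S\subseteq N(i)$ so that $N(i)\setminus S$ consists of $Y$, the first $(1-p)q$ pool nodes, and the first $h+pq-|Y|-1$ private nodes. These are $g_i-1$ nodes, so (2) applies.

The construction of the random solutions determines the left side of (2) in the following four situations.

| Density | View of line $i$ | Value of $x_i+x(S)-\varepsilon$ |
|---|---|---|
| $p$ | $(Y,1)$ | $1-\varepsilon$ |
| $p$ | $(Y\cup\{j\},1)$ with $j\notin Y$ | $1-\varepsilon$ |
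| any | $(Y'',0)$ with $Y''\subseteq Y$ | $1-\varepsilon$ |
| $p$ | $(Y',1)$ | $t+1-\varepsilon$ |

The last row gives
$$\sum_ra_r\bar f_r(Y')=t+1-\varepsilon.\tag{7}$$
We use the other three rows to bound this sum. Let $I^+$ consist of the indices $r\notin X(Y)$ for which $H_r(p)\cap\Lambda_i$ is a single point of $Y'\setminus Y$. Define $I^-$ in the same way with $Y\setminus Y'$.

*Case 1: $r\notin I^+\cup I^-$.* If $r\in X(Y)$, then $\bar f_r(Y')\le2\bar f_r(Y)$. Otherwise, neither view is exceptional for $r$, and the two views agree on $H_r(p)\cap\Lambda_i$. Then $\bar f_r(Y')\le4\bar f_r(Y)$. By the first row, these indices contribute at most $4$ to (7).

*Case 2: $r\in I^+$.* Fix $j\in Y'\setminus Y$ and work under $\mu_p(\cdot\mid\xi_j=1)$. Consider
$$w=1-\varepsilon-\sum_{r\in J_j}a_rf_r\in W_j.$$
By (2), $\|w\|_\infty\le3q$. Put $\tau=3qe^{-L}$. Since $j$ is bad for neither set, both $(Y\cup\{j\},1)$ and $(Y',1)$ are regular for $W_j$.

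By the second row, $w\ge0$ at every outcome with view $(Y\cup\{j\},1)$. Applying (3) to $-w$ gives $\mathbb Ew_-\le\mathbb E|w|/10+\tau$. Therefore
$$\mathbb Ew=\mathbb E|w|-2\mathbb Ew_-\ge\tfrac45\mathbb E|w|-2\tau.$$
Applying (3) to $w$ and $-w$ at the view $(Y',1)$ now gives
$$\mathbb E[w\mid\omega_i=(Y',1)]\ge\mathbb Ew-\tfrac15\mathbb E|w|-2\tau\ge-4\tau.$$
That is, $\sum_{r\in J_j}a_r\bar f_r(Y')\le1-\varepsilon+4\tau$. Summing over the $t$ choices of $j$, we find that $I^+$ contributes at most $t(1-\varepsilon)+1$.

*Case 3: $r\in I^-$.* For a density $p'<p$, draw a $p'$-thinning $Y''$ of $Y$, and then draw $\xi$ from $\mu_{p'}$ conditioned on $\omega_i=(Y'',0)$. Let $K_r(p')$ be the resulting expectation of $f_r(T(p',\xi))$. The third row gives $\sum_ra_rK_r(p')\le1$.

Let $j\in Y\setminus Y'$ be the heavy point of $r$ on the line, and take $p'=p'(r,j)$. This density is defined because (B1) fails. The thinning removes $j$ with probability $1-p'/p\ge2(p-p')$. Given this event, the view is regular with probability at least $1/2$, because (B3) fails. By (4) and (6),
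$$K_r(p')\ge\tfrac78(p-p')F_r(p',j)\ge\tfrac7{80}(p-p')F_r(p,j).$$
Also $\bar f_r(Y')\le2F_r(p,j)$, since $r\notin X(Y')$ and $j\notin Y'$. Grouping the indices by $p'$, we find that $I^-$ contributes at most
$$23\sum_{p'<p}\frac1{p-p'}\le184\,Q(1+\ln Q)=O(QL).$$

Substituting the three bounds into (7) gives
$$t+1-\varepsilon\le t(1-\varepsilon)+O(QL),$$
so $\varepsilon t=O(QL)$. Since $\varepsilon\ge1/(2\alpha)$ and $t>q/16$,
$$\alpha=\Omega\Big(\frac q{QL}\Big)=\Omega\Big(\frac{q^3}{RL^5}\Big)=\Omega\Big(\frac{n\Delta}{R\log^5\Delta}\Big).$$
Decreasing $c$ if necessary completes the proof. □

## 5. Conclusions

In the worst case, the extended formulation of Raghavan and Zhang has optimal size up to a polylogarithmic factor. This holds on bipartite graphs with majority thresholds and zero-one weights, and it holds against formulations whose gap may be as large as $\Delta^{1-\gamma}$. On the same graphs, no linear-size formulation improves on the $\Delta+1$ guarantee of LP1 by more than a polylogarithmic factor.

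The theorem concerns formulations that are fixed before the weights are known. It does not restrict branch-and-cut, which selects inequalities (1) for a given objective. It thus gives a theoretical reason to use separation on very large networks.

Two questions remain open. We do not know the exact trade-off between the endpoints in Table 1. We also do not know whether the bound extends to graphs of average degree much larger than $\sqrt\Delta$, and in particular to regular graphs.

# Electronic Companion

## EC.1. Technical Proofs

Write $\|X\|_L=(\mathbb E|X|^L)^{1/L}$, and let $\sigma_i$ denote independent uniform signs. In addition to symmetrization and Khintchine's inequality, we use four known results.

**Reweighting** (Cohen et al. 2015, Theorem 2). Given finitely many vectors $z_\beta\in\mathbb R^k$ and numbers $\theta_\beta>0$, there are $\lambda_\beta\in[0,1]$ such that $\sum_{\beta:\lambda_\beta\ne1}\theta_\beta\le k$ and $\lambda_\beta^2z_\beta^{\mathsf T}M^+z_\beta\le\theta_\beta$ for all $\beta$. Here $M^+$ is the pseudoinverse of $M=\sum_\beta\lambda_\beta^2z_\beta z_\beta^{\mathsf T}$.

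**Contraction** (Ledoux and Talagrand 1991, Theorem 4.12). If the functions $\psi_i$ are 1-Lipschitz with $\psi_i(0)=0$, and $y$ ranges over a bounded subset of $\mathbb R^m$, then
$$\Big\|\sup_y\Big|\sum_i\sigma_i\psi_i(y_i)\Big|\Big\|_L\le2\Big\|\sup_y\Big|\sum_i\sigma_iy_i\Big|\Big\|_L.$$

**Bernstein's inequality.** A sum of independent centered variables, each at most $a$ in absolute value and with total variance at most $v$, has $L$-norm $O(\sqrt{Lv}+La)$.

**Square functions** (Burkholder 1988). For martingale differences $D_j$ with values in a Euclidean space, the $L$-norms of $\sum_jD_j$ and $(\sum_j|D_j|^2)^{1/2}$ are within a factor $L-1$ of each other.

### EC.1.1. Proof of Lemma 2

Let $\beta$ range over the irregular events $\{\omega_i=\omega\}$. Let $\pi_\beta$ be the probability of $\beta$, and put $P=\sum_\beta\pi_\beta\le e^L$. We may assume $P\ge2k$. Set $\theta=2k/P\le1$.

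For each $\beta$, choose $w_\beta\in W$ violating (3). Let $s_\beta$ be the sign of $\mathbb E[(w_\beta)_+\mid\beta]-\mathbb E(w_\beta)_+$. Collect a basis of $W$ into a random vector $\Phi\in\mathbb R^k$, and write $w_\beta=\langle v_\beta,\Phi\rangle$.

Apply reweighting to the vectors $\sqrt{\pi_\beta}\,v_\beta$ with bounds $\theta\pi_\beta$. These bounds sum to $2k$, so some $\lambda_\beta$ equals one. With $u_\beta=\lambda_\beta v_\beta$ and $M=\sum_\beta\pi_\beta u_\beta u_\beta^{\mathsf T}$, the Cauchy–Schwarz inequality gives
$$|u_\beta^{\mathsf T}M^+u_{\beta'}|\le\theta\qquad\forall\beta,\beta'.\tag{EC.1}$$

Set $(U_i,s_i)=(u_\beta,s_\beta)$ if $\omega_i$ takes the irregular value described by $\beta$, and $(U_i,s_i)=(0,1)$ otherwise. For $\varphi\in\mathbb R^k$, define
$$\nu(\varphi)=\sum_\beta\pi_\beta|\langle u_\beta,\varphi\rangle|,\qquad D(\varphi)=\sum_is_i\langle U_i,\varphi\rangle_+-\sum_\beta\pi_\beta s_\beta\langle u_\beta,\varphi\rangle_+.$$
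Let $D^*=\sup\{|D(\varphi)|:\nu(\varphi)\le1\}$. By homogeneity, $|D(\varphi)|\le D^*\nu(\varphi)$ for all $\varphi$. We bound $\|D^*\|_L$ from both sides.

*Lower bound.* Put $\bar\nu=\sum_\beta\pi_\beta\lambda_\beta\|w_\beta\|_\infty>0$, so that $\nu(\Phi)\le\bar\nu$. Let $\kappa=\max\{\mathbb E\nu(\Phi),e^{-L}\bar\nu\}$. The choice of the $w_\beta$ gives
$$\mathbb ED(\Phi)\ge\tfrac1{10}\mathbb E\nu(\Phi)+e^{-L}\bar\nu\ge\kappa/10.$$
Hölder's inequality gives
$$\mathbb ED(\Phi)\le(\mathbb E\nu(\Phi))^{1-1/L}\,\bar\nu^{1/L}\,\|D^*\|_L\le e\kappa\|D^*\|_L.$$
Hence $\|D^*\|_L\ge1/(10e)$.

*Upper bound.* For fixed $\varphi$, $D(\varphi)$ is a centered sum of independent terms. Put $U=\sum_i\sigma_iU_i$. Symmetrization and contraction give
$$\|D^*\|_L\le4\Big\|\sup_{\nu(\varphi)\le1}|\langle U,\varphi\rangle|\Big\|_L.$$
Every $z$ in the range of $M$ satisfies
$$\langle z,\varphi\rangle=\sum_\beta\pi_\beta\,(z^{\mathsf T}M^+u_\beta)\,\langle u_\beta,\varphi\rangle.$$
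Suppose that $\nu(\varphi)\le1$. Taking $z=u_{\beta'}$ and using (EC.1) shows that $|\langle u_{\beta'},\varphi\rangle|\le1$ for all $\beta'$. Thus $\sum_\beta\pi_\beta|\langle u_\beta,\varphi\rangle|^{L/(L-1)}\le1$. Taking $z=U$ and applying Hölder's inequality gives
$$\sup_{\nu(\varphi)\le1}|\langle U,\varphi\rangle|^L\le\sum_\beta\pi_\beta|U^{\mathsf T}M^+u_\beta|^L.$$
Each $U^{\mathsf T}M^+u_\beta$ is a sum of independent centered terms bounded by $\theta$. Its variance is $u_\beta^{\mathsf T}M^+MM^+u_\beta\le\theta$. Bernstein's inequality and $P^{1/L}\le e$ give $\|D^*\|_L=O(\sqrt{L\theta}+L\theta)$.

Comparing the two bounds gives $L\theta=\Omega(1)$, that is, $P=O(kL)$. □

### EC.1.2. Proof of Lemma 3

Let $\chi_j$ be the bit $\xi_j$ normalized to mean zero and variance one. Then $1/\sqrt3\le|\chi_j|\le\sqrt3$. By Hoeffding's inequality, every linear form $\ell$ in the $\chi_j$ satisfies $\|\ell\|_L=O(\sqrt L\,\|\ell\|_2)$.

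Expand $\zeta_i$ in the orthonormal basis of products of the $\chi_j$:
$$\zeta_i=\pi_i+\ell_i+\rho_i.$$
Here $\pi_i=\mathbb E\zeta_i$, $\ell_i$ is linear, and $\rho_i$ contains the terms of degree at least two. We discard lines with $\pi_i=0$.

*Linear terms.* We have $\|\ell_i\|_2^2=\mathbb E[\zeta_i\ell_i]\le\pi_i^{1-1/L}\|\ell_i\|_L$, so $\|\ell_i\|_2^2=O(L\pi_i^{2-2/L})$. Apply the Cauchy–Schwarz inequality, with weights $\pi_i$, to the coefficient of each $\chi_j$ in $\sum_i\ell_i$. The hypothesis of the lemma gives
$$\Big\|\sum_i\ell_i\Big\|_2^2\le O(L)\sum_i\frac{\|\ell_i\|_2^2}{\pi_i}\le O(L^2)\sum_i\pi_i^{1-2/L}=O\big(L^2(P+1)\big).$$
The last step uses concavity and $(dq)^{2/L}=O(1)$. Thus $\|\sum_i\ell_i\|_L=O(L^{3/2}\sqrt{P+1})$.

*Higher terms.* Order $\Gamma$. Grouping monomials by their last two coordinates, we can write any function $\rho$ with no constant or linear terms as
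$$\rho=\sum_j\chi_jy_j,\qquad y_j=\sum_{k<j}\chi_ke_{jk},$$
where $e_{jk}$ depends only on the bits before $k$. Apply the square-function inequality first to the martingale $\sum_j\chi_jy_j$. Then apply it to the vector $(y_j)_j$, which is a martingale sum in the index $k$. It follows that $\|\rho\|_L$ and $\|(\sum_{k<j}e_{jk}^2)^{1/2}\|_L$ are within a factor $3L^2$ of each other.

Now take $\rho=\sum_i\sigma_i\rho_i$ with fixed signs. A pair $\{j,k\}$ lies in at most one $\Lambda_i$, so $e_{jk}^2$ does not depend on the signs. Consequently,
$$\Big\|\sum_i\rho_i\Big\|_L\le9L^4\Big\|\sum_i\sigma_i\rho_i\Big\|_L\qquad\text{for every choice of signs}.$$
Average the $L$th powers over the signs and apply Khintchine's inequality:
$$\Big\|\sum_i\rho_i\Big\|_L\le9L^{9/2}\Big\|\sum_i\rho_i^2\Big\|_{L/2}^{1/2}.$$
Pointwise, $\sum_i\rho_i^2\le3(Z+P+\sum_i\ell_i^2)$. Also $\|\ell_i^2\|_{L/2}=\|\ell_i\|_L^2=O(L\pi_i)$, because $\|\ell_i\|_2^2\le\pi_i$. Since $P\le\|Z\|_L$, we obtain $\|\sum_i\rho_i\|_L=O(L^5\|Z\|_L^{1/2})$.

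Combining the two estimates gives
$$\|Z-P\|_L=O\Big(L^5\sqrt{\|Z-P\|_L+P+1}\Big).$$
Solving for $\|Z-P\|_L$ proves the lemma. □
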